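# Nonintersecting Brownian Interfaces on a Finite Substrate: Exact Large Deviations of the Center of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nonintersecting elastic lines above a wall, periodic with period $L$, in the potential $b^2h^2/2+\alpha(\alpha-1)/(2h^2)$ with $b>0$ and $\alpha>1$. For $L=\infty$, Nadal and Majumdar mapped the heights at a point to a Wishart spectrum and found an essential singularity in the large deviation function of their center of mass. We solve the problem for every fixed finite $L$. We prove that the density of the center of mass obeys a large deviation law at speed $N^2$, and we compute the rate function in terms of theta functions. It fails to be analytic at exactly two points. At its minimum it has an essential singularity, whose exponent and amplitude we determine. Further to the right it has a third order transition, beyond which it is exactly quadratic. This transition moves to infinity with $L$, and the rate function converges to that of the Wishart ensemble.

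## I. Introduction

Fluctuating lines that may not cross were introduced by de Gennes [2] to describe fibrous matter, and became a standard model of domain walls and wetting through the work of Fisher [3]. Nadal and Majumdar [1] placed $N$ such lines above a wall, with $L$-periodic heights $0<h_1(x)<\dots<h_N(x)$ and Boltzmann weight

$$\exp\Big\{-\sum_i\int_0^L\Big[\tfrac12h_i'(x)^2+V(h_i(x))\Big]dx\Big\},\qquad V(h)=\frac{b^2h^2}{2}+\frac{\alpha(\alpha-1)}{2h^2},\tag{1}$$

where $b>0$ and $\alpha>1$. They showed that as $L\to\infty$ the numbers $b\,h_i(0)^2$ become the eigenvalues of a complex Wishart matrix.

Their principal new result concerns the center of mass $G_N=N^{-1}\sum_ih_i(0)$ at $L=\infty$. By a Coulomb gas computation they found that the density of $S_N=G_N\sqrt{b/N}$ behaves as $e^{-N^2\Phi(s)}$. They obtained $\Phi$ in closed form to the left of its minimum and in two limiting regimes to the right, and they found an essential singularity at the minimum. Similar infinite order transitions were later found by Grabsch, Majumdar and Texier [4] for the center of mass of the highest lines, and by Valov, Meerson and Sasorov [5] for Gaussian matrices. These works all start from a logarithmic Coulomb gas, which describes the interfaces only at $L=\infty$.

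At finite $L$ the heights are free fermions at positive temperature. They form a chiral version [7] of the Moshe–Neuberger–Shapiro model [6]. For such fermions in a harmonic trap, the local statistics [8], the variances of linear statistics [9] and the law of the kinetic or potential energy [10] are known. The asymptotics of spherical integrals [11,12] lead to variational formulas at order $N^2$, but leave a nonlinear hydrodynamic problem to be solved. To our knowledge, the large deviation function of $G_N$ at finite $L$ has not been computed before, even heuristically.

Throughout, $b$, $\alpha$ and $L$ are fixed as $N\to\infty$, and we write

$$\ell=bL,\qquad \omega=\tanh\frac\ell2,\qquad \mu=\frac{8}{3\pi},\qquad s_c=\sqrt2\cosh\frac\ell2 .\tag{2}$$

For every finite $\ell>0$ we prove the following (Theorem 2 and Corollary 3).

- The density of $S_N$ is $e^{-N^2\Phi_\ell(s)+o(N^2)}$ for each $s>0$. We give $\Phi_\ell$ on the whole half-line, in parametric form for $s<s_c$.
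- At $s=\mu$ there is an essential singularity $A_\ell(s-\mu)^2e^{-4\pi\Sigma_0/(s-\mu)}$, with explicit positive constants. Their limit as $\ell\to\infty$ reproduces the exponent of [1] and points to a correction of its prefactor.
- At $s=s_c$ there is a third order transition, which is absent at $L=\infty$. For $s\ge s_c$ we have exactly $\Phi_\ell(s)=\omega s^2-\ell/2$.
- As $\ell\to\infty$, $\Phi_\ell$ converges to the large deviation function studied in [1].

The proof reduces the problem to the exponentially small eigenvalues of a one-particle transfer operator. We bound them by prescribing zeros of analytic functions, an idea from the theory of $n$-widths [13], together with standard weighted potential theory [14]. The bounds are governed by an obstacle problem; see [15] for a related use of obstacle problems. We solve ours by a Schwarz–Christoffel map.

Section II sets up the model at finite $L$. Section III states and proves the main theorem, and Section IV concludes. Two lemmas are proved in the appendices.

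## II. The model

We measure heights in units of $b^{-1/2}$ and lengths in units of $b^{-1}$. Then $b=1$ and the period is $\ell$. Put $\nu=\alpha-\frac12$ and $c=\coth\ell$, and note that $c-1/\sinh\ell=\omega$.

### A. One interface

The operator $\hat H=-\frac12\partial_h^2+V$ has eigenvalues $2k+\nu+1$, $k\ge0$, and Laguerre eigenfunctions [1]. By the Hille–Hardy formula, the kernel of $e^{-\ell\hat H}$ is

$$K(x,y)=\frac{\sqrt{xy}}{\sinh\ell}\,e^{-\frac c2(x^2+y^2)}I_\nu\Big(\frac{xy}{\sinh\ell}\Big)=(xy)^\alpha e^{-\frac c2(x^2+y^2)}\sum_{k\ge0}\frac{(xy)^{2k}}{m_k},\tag{3}$$

where $m_k=\sinh\ell\,(2\sinh\ell)^{2k+\nu}\,k!\,\Gamma(k+\nu+1)$.

For real $t$, let $\tau_0\ge\tau_1\ge\dots$ be the eigenvalues of the positive operator with kernel $e^{-t\sqrt Nx/2}K(x,y)e^{-t\sqrt Ny/2}$. They increase with the weight, and $e^{-t\sqrt Nx}\le e^{Nt^2/2\omega}e^{\omega x^2/2}$. With the weight $e^{\omega x^2/2}$, a dilation turns the kernel into (3) with another positive value of $\ell$. Hence

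$$\tau_k\le e^{c_1N-c_2k},\tag{4}$$

with $c_1,c_2>0$ independent of $N$ and $k$.

### B. $N$ interfaces

By the fermionic path integral of [1], the heights at $x=0$ have joint density proportional to $\det[K(h_i,h_j)]$ on $0<h_1<\dots<h_N$. Since $S_N=N^{-3/2}\sum h_i$,

$$\big\langle e^{-tN^2S_N}\big\rangle=\frac{Z_N(t)}{Z_N(0)},\qquad Z_N(t)=\sum_{k_1<\dots<k_N}\tau_{k_1}\cdots\tau_{k_N}.\tag{5}$$

Let $p_{N,\ell}$ be the density of $S_N$. It is log-concave. Indeed, the heat kernel of a convex potential on a convex domain is log-concave, and so are marginals of log-concave densities [16]. Here both $V$ and the set of ordered positive heights are convex.

### C. Relation to the Wishart ensemble

At $\ell=\infty$ the joint density is proportional to $\Delta(h^2)^2\prod_i h_i^{2\alpha}e^{-h_i^2}$, where $\Delta(h^2)=\prod_{i<j}(h_j^2-h_i^2)$. The corresponding density $p_{N,\infty}$ is also log-concave.

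**Proposition 1.** *With $\eta=\ln(c/\omega)$,*

$$e^{-\eta N(N+\nu)}\sqrt c\;p_{N,\infty}(\sqrt c\,s)\le p_{N,\ell}(s)\le e^{\eta N(N+\nu)}\sqrt\omega\;p_{N,\infty}(\sqrt\omega\,s).\tag{6}$$

*Proof.* By (3) and the Cauchy–Binet formula, $\det K$ is a constant times $\Delta(h^2)^2\prod_i h_i^{2\alpha}e^{-ch_i^2}$ times

$$\sum_\kappa\frac{s_\kappa(h^2)^2}{(2\sinh\ell)^{2|\kappa|}(N)_\kappa(N+\nu)_\kappa}.$$

Here $\kappa$ runs over partitions, $s_\kappa$ is the Schur polynomial, and $(x)_\kappa=\prod_{(i,j)\in\kappa}(x+j-i)$. The sum is at least $1$.

Let $H_\kappa$ be the product of hook lengths. When $\kappa$ has at most $N$ parts, $(N+\nu)_\kappa\ge(N)_\kappa=H_\kappa s_\kappa(1^N)\ge H_\kappa$. Also $\sum_\kappa s_\kappa(x)/H_\kappa=e^{\sum x_i}$. So the sum is at most $e^{\sum h_i^2/\sinh\ell}$.

Thus, up to one constant, $\det K$ lies between the Wishart weights with $b=c$ and $b=\omega$. The total mass of such a weight is proportional to $b^{-N(N+\nu)}$, and (6) follows. ∎

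## III. Distribution of the center of mass

We first define the objects in the result. For $\lambda>\ell/2$ put $\delta=(\lambda-\ell)/2$, so that $|\delta|<\lambda/2$, and

$$\vartheta(v)=\sinh v\prod_{j\ge1}(1-e^{2v-2j\lambda})(1-e^{-2v-2j\lambda}).\tag{7}$$

This function is odd, with $\vartheta(v+i\pi)=-\vartheta(v)$ and $\vartheta(v+\lambda)=-e^{2v+\lambda}\vartheta(v)$. If $\lambda\ge\ell$, let $a=0$. If $\lambda<\ell$, let $a$ be the root in $(0,|\delta|)$ of

$$J:=\int_a^{\lambda-a}\frac{e^x\,\vartheta(x-\delta)\,dx}{\sqrt{\vartheta(x-a)\vartheta(x+a)}}=0.\tag{8}$$

It exists and is unique by Lemma 5. For $C>0$, define $Y$ on the strip $|\operatorname{Im}u|<\pi/2$ by

$$Y'(u)=Ce^u\frac{\vartheta(v-\delta)}{\sqrt{\vartheta(v-a)\vartheta(v+a)}},\qquad v=u-\frac{i\pi}2,\qquad Y(-\infty)=0,\tag{9}$$

with the branch for which $Y'>0$ on the real axis. Then $Y(u+\lambda)=e^\ell Y(u)$. Put

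$$t=\frac{\pi C\vartheta(\delta)}{\vartheta'(0)}\quad(a=0),\qquad t=-C\int_{-a}^a\frac{e^x\,\vartheta(x-\delta)\,dx}{\sqrt{\vartheta(a-x)\vartheta(a+x)}}\quad(a>0),\tag{10}$$

$$z(u)=\frac{Y(u)+Y(-u)}2-\frac t{2\omega},\qquad g(u)=\frac{t+Y(-u)-Y(u)}2 .\tag{11}$$

We shall see that $z(i\theta)$, $0\le\theta\le\pi/2$, runs monotonically through an interval $\mathcal I=[x_-,x_+]\subset[0,\infty)$. Define a density on $\mathcal I$ by $\pi\rho(z(i\theta))=\operatorname{Im}Y(i\theta)$, and put

$$n=\int\rho\,dx,\qquad M=\int x\rho\,dx,\qquad \bar x=\frac2\pi\int_0^{\pi/2}z(i\theta)\,d\theta .\tag{12}$$

Finally, with sums over $j\ge1$, let

$$\Sigma_0=\frac{16}{\pi^2}\sum\frac{j\coth j\ell}{(4j^2-1)^2},\qquad\gamma_0=-1+\sum\frac{4j(\coth j\ell-1)}{4j^2-1},\qquad\gamma_1=1+\sum\frac{6}{(4j^2-1)\sinh^2j\ell}.\tag{13}$$

**Theorem 2.** *Fix $\alpha>1$ and $0<\ell<\infty$. For every $s>0$ the limit $\Phi_\ell(s)=-\lim_{N\to\infty}N^{-2}\ln p_{N,\ell}(s)$ exists and does not depend on $\alpha$. The function $\Phi_\ell$ is $C^2$ and strictly convex. It is real analytic away from $\mu$ and $s_c$. Its minimum is $\Phi_\ell(\mu)=0$, and $\Phi_\ell''(\mu)=1/\Sigma_0$.*

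*(a) Choose $C$ so that $n=1$, and write $R$ for the resulting value of $t$. As $\lambda$ runs through $(\ell/2,\infty)$, the number $s=M$ decreases from $s_c$ to $0$, passing $\mu$ at $\lambda=\ell$. Along this curve*

$$\Phi_\ell(s)=\lambda-\ell+\frac R4(\bar x-3s),\qquad\Phi_\ell'(s)=-R.\tag{14}$$

*For $s\ge s_c$ we have $\Phi_\ell(s)=\omega s^2-\ell/2$.*

*(b) The function $\Phi_\ell$ is $C^\infty$ at $\mu$. Its restriction to $s<\mu$ has an analytic continuation $\Phi_\ell^-$ across $\mu$, and as $s\to\mu^+$,*

$$\Phi_\ell(s)-\Phi^-_\ell(s)\sim A_\ell\,(s-\mu)^2e^{-4\pi\Sigma_0/(s-\mu)},\qquad A_\ell=\frac8{\pi^2\Sigma_0^2}\exp\Big(2\gamma_0-\frac{4\gamma_1}{\pi^2\Sigma_0}\Big).\tag{15}$$

*(c) As $s\to s_c^-$,*

$$\Phi_\ell(s)-\Big(\omega s^2-\frac\ell2\Big)\sim\frac43\Big(1-\frac s{s_c}\Big)^3.\tag{16}$$

**Corollary 3.** *For $s>0$ the limit $\Phi_\infty(s)=-\lim N^{-2}\ln p_{N,\infty}(s)$ exists and equals $\lim_{\ell\to\infty}\Phi_\ell(s)$.*

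*Remark.* As $\ell\to\infty$ the right side of (15) becomes $2\pi^2e^{-4}(s-\mu)^2e^{-8/[\pi(s-\mu)]}$. The exponent is that of [1], but the prefactor given there is negative and linear in $s-\mu$. In [1] the two energies are subtracted at equal values of an auxiliary variable $X$, rather than at equal $s$. If one also uses the correction to $s$ printed there, their difference becomes $\xi/[2(X-1)^2]$ in the notation of that paper, which agrees with our limit. We use this only as a check, and do not prove that the limits $\ell\to\infty$ and $s\to\mu$ commute.

### A. Reduction to an obstacle problem

For $z=x+iy$ let

$$q(z)=\frac{y^2}{\omega}-\omega x^2=\frac{|z|^2}{\sinh\ell}-c\operatorname{Re}z^2 .$$

A *solution with parameters $(n,t)$* consists of four objects: a density $\rho\ge0$ in $L^2$ of mass $n$, supported on an interval $\mathcal I\subset[0,\infty)$; a bounded open set $D=-D$ containing $\mathcal I$; a number $\mathcal E$; and a continuous even function $U$ on $\mathbb C$. They must satisfy:

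- (O1) $\Delta U=4\pi\rho(|x|)\,\delta_0(y)+(\Delta q)\,\mathbb 1_{\mathbb C\setminus D}$ as distributions.
- (O2) $U\le q$, with equality outside $D$.
- (O3) $U(x)\le tx-\mathcal E$ for $x\ge0$, with equality on $\mathcal I$.

**Lemma 4.** *Given such a solution, $N^{-1}\ln\tau_{\lfloor nN\rfloor}\to-\mathcal E$.*

The proof is in Appendix A.

### B. Solution of the obstacle problem

Write $u=\sigma+i\theta$ and call $\theta=\pi/2$ the top line. The function $\phi=\arg Y'$ is bounded, harmonic and $\lambda$-periodic, and it vanishes at $\theta=0$. On the top line it is piecewise constant. As $\sigma$ increases, it jumps by $\pi$ at $\delta$ and by $-\pi/2$ at each of $\pm a$. Its mean there is $\pi\ell/2\lambda$, because $\ln Y'-\ell u/\lambda$ is periodic. These facts determine its values.

There are three cases. The ranges of $R$ in the headings, with $R_c=-2\sqrt2\sinh(\ell/2)$, are justified in Sec. III F.

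#### 1. Case $R>0$ ($\lambda>\ell$)

On the top line, $\phi=-\pi/2$ on $(0,\delta)$ and $\phi=\pi/2$ on the rest of a period. So $\operatorname{Re}Y'>0$ in the strip, and $\operatorname{Im}Y>0$ for $\theta>0$. On the top interval $(0,\lambda)$, $\operatorname{Re}Y$ is a constant $\xi$. The residue of $Y'$ at $v=0$ is $t/(\pi i)$, which gives $t=(1-e^{-\ell})\xi$.

For $0<\sigma<\lambda$, the function $Y-\xi$ is real at $\theta=0$ and imaginary at $\theta=\pi/2$. By reflection it is a series in $e^{ku}$ with $k$ odd. Its values at $\sigma=\lambda$ are $e^\ell$ times the sum of $t\operatorname{sgn}\cos\theta$ and its values at $\sigma=0$. The singularities are logarithmic, so we may compare Fourier coefficients. With sums over all odd $k\in\mathbb Z$, this gives

$$z(i\theta)+i\pi\rho=\frac t\pi\sum_k\frac{\sin(k\pi/2)}k\coth\frac{k\lambda-\ell}2\;e^{ik\theta},\tag{17}$$

and by Parseval's identity

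$$n=\frac{t^2}{4\pi^2}\sum_k\frac1{k\sinh^2\frac{k\lambda-\ell}2}.\tag{18}$$

#### 2. Case $R_c<R<0$ ($\ell/2<\lambda<\ell$)

Now $\phi=\pi$ on $(-a,a)$, $\phi=3\pi/2$ on $(\delta,-a)$, and $\phi=\pi/2$ on the rest of a period. Again $\operatorname{Re}Y$ is a constant $\xi$ on $(a,\lambda-a)$, and $t=(1-e^{-\ell})\xi$.

On $(-a,a)$ we have $(e^\ell-1)\operatorname{Im}Y=CJ=0$. Between these intervals $\operatorname{Im}Y$ rises and then falls, so $\operatorname{Im}Y\ge0$ on the top line. The exponential growth rate of $Y$ is $\ell/\lambda<2$. The Phragmén–Lindelöf principle therefore gives $\operatorname{Im}Y>0$ for $0<\theta<\pi/2$.

The next lemma is proved in Appendix B. We write $\zeta=\vartheta'/\vartheta$.

**Lemma 5.** *For $\ell/2<\lambda<\ell$, equation (8) has exactly one root $a\in(0,|\delta|)$. It is analytic in $\lambda$, and $(\lambda/2-a)^2\sim\lambda-\ell/2$ as $\lambda\to\ell/2$. Differentiation at fixed $u$ and $t$ gives*

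$$\frac{\partial_\lambda Y}{Y'}=-\frac12\zeta(v-\delta)+\mathrm{const}\quad\text{(Cases 1, 2)},\qquad\frac{da}{d\lambda}=\frac{\zeta(a-\delta)+\zeta(a+\delta)}4\quad\text{(Case 2)}.\tag{19}$$

#### 3. Case $R<R_c$

For $t<R_c\sqrt n$ we take $\lambda=\ell/2$ and $Y=\sqrt{2n}\,e^{2u}$ in (11). Then $\rho$ is a semicircle of mass $n$, centered at $|t|/2\omega$.

#### 4. Verification

**Proposition 6.** *In all three cases $\rho$ belongs to a solution with parameters $(n,t)$, and*

$$\mathcal E=-\frac{t^2}{4\omega}+\frac12\int_{-\lambda/2}^{\lambda/2}Y(-\sigma)Y'(\sigma)\,d\sigma.\tag{20}$$

*Proof.* Let $\Pi$ be the rectangle $0<\sigma<\lambda/2$, $0<\theta<\pi/2$. We use $Y(-u)=\overline{Y(-\bar u)}$ throughout.

*Step 1: $z$ is conformal on $\Pi$.* In Case 3, $z=|t|/2\omega+\sqrt{2n}\cosh2u$ maps $\Pi$ onto the upper half of an ellipse. The condition $t<R_c\sqrt n$ says that this ellipse lies in $x>0$.

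In Cases 1 and 2 we follow the four sides. Let $\phi_s(u)=\frac12[\phi(u)+\phi(-\bar u)]$. Its top values lie in $[0,\pi]$, so $0<\phi_s<\pi$ for $0<\theta<\pi/2$. On the two vertical sides $\phi=\phi_s$, so $\operatorname{Re}Y$ strictly decreases with $\theta$ there.

- On the left side, $z=\operatorname{Re}Y-t/2\omega$ is real and strictly decreasing in $\theta$.
- On the right side, $z=\frac12(Y+e^{-\ell}\overline Y)-t/2\omega$. This traces a graph $\Gamma$ over the $x$ axis, lying above it except at its starting point.
- The function $\ln[Y'(u)/Y'(-u)]$ is real on the real axis and has imaginary part $2\phi_s>0$ above it. So it increases along the axis, and $z'>0$ on the bottom side.
- On the top side, $z$ and $g$ are real for $\sigma<a$. They are imaginary for $\sigma>a$, because $t=(1-e^{-\ell})\xi$. Thus $z=0$ at $v=a$. In Case 1 this uses the cancellation of the two poles in $z'$, which makes $z$ analytic at $v=0$, and the reality of $z$ on the left side.

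It remains to check monotonicity on the top side. For $\sigma>|\delta|$ both values $Y'(\pm\sigma+i\pi/2)$ lie in $i\mathbb R_+$, so $z'\in i\mathbb R_+$. For $\sigma<|\delta|$ we use

$$\Big|\frac{Y'(-\sigma+i\pi/2)}{Y'(\sigma+i\pi/2)}\Big|=e^{-2\sigma}\Big|\frac{\vartheta(\sigma+\delta)}{\vartheta(\sigma-\delta)}\Big|.$$

By (7), $e^{-x}\vartheta(x)$ is strictly log-concave on $(0,\lambda)$ and symmetric about $\lambda/2$. Hence $\vartheta(|\delta|+\sigma)>e^{2\sigma}\vartheta(|\delta|-\sigma)$. The ratio therefore exceeds $1$ in Case 1 and is less than $1$ in Case 2. With the values of $\phi$, this gives $z'\in i\mathbb R_+$ for $\sigma>a$ and $z'<0$ for $0<\sigma<a$.

So $z$ is continuous on $\overline\Pi$ and injective on $\partial\Pi$. By the argument principle it maps $\Pi$ conformally onto the part of the first quadrant below $\Gamma$.

*Step 2: construction of $U$.* Let $D$ be the interior of the union of $z(\overline\Pi)$ and its reflections in the two axes. On the right side of $\Pi$,

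$$g=\tfrac12(t+e^{-\ell}\overline Y-Y)=-\omega x-iy/\omega=\partial_zq .$$

So there is a harmonic function $U$ on $z(\Pi)$ with $\partial_zU=g$ that agrees with $q$ to first order on the outer arc. Extend it evenly in $x$ and in $y$, and by $q$ outside $D$. It is then $C^1$ across $\partial D$.

On the axes, away from $\pm\mathcal I$, the normal derivative of $U$ vanishes, so $U$ is harmonic there within $D$. On $\mathcal I$, approached from above, $g=t/2-i\pi\rho$. This proves (O1), and shows that $U-tx$ equals a constant $-\mathcal E$ on $\mathcal I$.

*Step 3: the inequalities.* In the upper half of $D$, the function $\partial_y(q-U)=2y/\omega+2\operatorname{Im}g$ is harmonic. Since $\operatorname{Im}g\le0$, it is bounded above and nonpositive on the real axis. It vanishes on $\partial D$, so it is nonpositive throughout. Integrating down from $\partial D$ gives (O2).

On the real axis in $D$ we have $U'-t=Y(-u)-Y(u)$ off $\mathcal I$. This is negative to the right of $\mathcal I$, where $Y'>0$. It is positive to the left of $\mathcal I$, where $Y'<0$. Outside $D$ these signs persist, because $q-tx$ is concave. This proves (O3).

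Finally, with $x_0=z(\lambda/2)$ we have $\mathcal E=tx_0+\omega x_0^2+\int_{x_+}^{x_0}(2g-t)\,dx$. Inserting (11) and $Y(\lambda/2)=e^\ell Y(-\lambda/2)$ gives (20). ∎

### C. The free energy

Expand $z(i\theta)=\bar x+\sum_{k\ge1}z_k\cos2k\theta$ on $(0,\pi/2)$. Put

$$\Sigma=\frac14\sum_{k\ge1} k\coth(k\lambda)\,z_k^2>0,\qquad\mathcal F=\frac n2\mathcal E+\frac t4M .$$

The following identities are of a type familiar from Whitham theory [17].

**Lemma 7.** *Within each case,*

$$d\mathcal E=2\lambda\,dn+\bar x\,dt,\qquad dM=\bar x\,dn-\Sigma\,dt,\qquad d\mathcal F=\mathcal E\,dn+M\,dt,\tag{21}$$

*and $\mathcal E=2\lambda n+t\bar x/2$. In Cases 1 and 2,*

$$\frac{\partial n}{\partial\lambda}\Big|_t=-\frac{C^2}8\,\frac{\vartheta'(0)\,\vartheta(2\delta)}{\vartheta(\delta-a)\vartheta(\delta+a)}.\tag{22}$$

*Proof.* In Case 3 we have $\mathcal E=\ell n-t^2/4\omega$, $M=-nt/2\omega$ and $\mathcal F=\ell n^2/2-nt^2/4\omega$, and the claims are immediate.

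In the other cases, let a dot denote a variation of $(\lambda,C)$ at fixed $u$. Write $U=2\operatorname{Re}\Omega(u)$ with $\Omega'=gz'$. The variation of $U$ at fixed $z$ is $2\operatorname{Re}\Xi$, where

$$\Xi=\dot\Omega-g\dot z,\qquad\Xi'=\dot gz'-g'\dot z .$$

The function $\Xi$ is continuous on $\overline\Pi$. Indeed, near $v=a$ in Case 2, both $z$ and $g$ are $\sqrt{v-a}$ times analytic functions. Near $v=0$ in Case 1, $z$ is analytic and vanishes, while $g$ has a logarithmic singularity.

Differentiating the boundary conditions shows that $2\operatorname{Re}\Xi$ equals $\dot tz-\dot{\mathcal E}$ on the left side. It vanishes on the right side, since $U=q$ there to first order. On the horizontal sides $\Xi'$ is real. Therefore

$$2\operatorname{Re}\Xi=(\dot t\bar x-\dot{\mathcal E})\Big(1-\frac{2\sigma}\lambda\Big)+\dot t\sum_kz_k\cos2k\theta\,\frac{\sinh k(\lambda-2\sigma)}{\sinh k\lambda}.\tag{23}$$

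For $j=0,1$ we have $\int x^j\rho\,dx=\pi^{-1}\operatorname{Im}\int_0^{i\pi/2}z^jgz'\,du$. We vary this and integrate by parts. The boundary terms are real, so the variation is $\pi^{-1}\int_0^{\pi/2}z^j\operatorname{Re}\Xi'\,d\theta$. With (23) this gives the first two identities in (21).

Scaling $C$ alone then gives $2\mathcal E=4\lambda n+\bar xt$ and $3M=2\bar xn-\Sigma t$. These imply the formula for $d\mathcal F$.

At fixed $t$, (23) gives $\Xi'=2\dot n$. With $w=\dot Y/Y'$ this reads

$$w(u)+w(-u)=\frac{4\dot n}{Y'(u)Y'(-u)}=\frac{4\dot n}{C^2}\,\frac{\vartheta(v-a)\vartheta(v+a)}{\vartheta(v-\delta)\vartheta(v+\delta)}.$$

Comparing residues at $v=\delta$ by means of (19) gives (22). ∎

### D. Non-analyticity at $s=\mu$: the limit $R\to0^-$

We mark with a minus sign the quantities defined by (9)–(12) and (20) with $a=0$, for small $\delta$ of either sign. On the left side of $\Pi$, with $\psi=\pi/2-\theta$,

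$$(Y^-)'=\frac{t^-}{\pi\psi}+h(\psi),$$

where $h$ is analytic in $(\psi,\delta)$. So at fixed $C$ all these quantities are analytic in $\delta$. The identities of Case 1 continue to $\delta<0$. In particular, (18) gives

$$4\pi^2n^-/(t^-)^2=\delta^{-2}-\gamma_1/3+O(\delta).\tag{24}$$

Thus $\lambda^-=\ell+R/\pi-\gamma_1R^3/24\pi^3+O(R^4)$ is analytic in $R=t/\sqrt n$, and so is $\mathcal F^-(1,R)$.

At $\delta=0$ and $n=1$ we have $Y=2e^u$, so $\mathcal E=2\ell$, $M=\mu$ and $\Sigma=\Sigma_0$. The cubic Taylor coefficient follows from $\partial_n^2\mathcal F^-=2\lambda^-$ and the scaling $\mathcal F^-(n,t)=n^2\mathcal F^-(1,t/\sqrt n)$. We obtain

$$\mathcal F^-(1,R)=\ell+\mu R-\frac{\Sigma_0}2R^2+\frac{\gamma_1}{3\pi^3}R^3+O(R^4).\tag{25}$$

We now compare this continuation with Case 2 as $\delta\to0^-$. We call a quantity *flat* if it is $O(|\delta|^k)$ for every $k$.

**The size of $a$.** At equal $\lambda$ and $C=1$ we have $Y'=\chi\,(Y^-)'$, where $\chi=\vartheta(v)/\sqrt{\vartheta(v-a)\vartheta(v+a)}$. On the real $u$ axis, $\chi=1+O(a^2)$. On the left side, $\chi$ is real and equals $\psi(\psi^2+a^2)^{-1/2}(1+O(a^2))$. Since $\operatorname{Im}Y(i\pi/2)=0$,

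$$0=\int_0^{\pi/2}\chi\operatorname{Re}(Y^-)'\,d\psi=\frac{t^-}\pi\ln\frac\pi a+\int_0^{\pi/2}\operatorname{Re}h\,d\psi+O(a).$$

As $\psi\to0$ we have $\operatorname{Im}Y^-=\frac{t^-}\pi\ln\frac\pi{2\psi}+\int_0^{\pi/2}\operatorname{Re}h+o(1)$. By (17) this also equals $\frac{t^-}\pi(\ln\frac2\psi+T)+o(1)$, where

$$T=\sum_{k=1,3,\dots}\frac1k\Big[\coth\frac{k\lambda-\ell}2+\coth\frac{k\lambda+\ell}2-2\Big]=\frac1\delta+\gamma_0+O(\delta).$$

Hence $\ln(a/4)=T+O(a/|\delta|)$. The error is bounded because $a<|\delta|$. It follows that $a$ is exponentially small, and then that

$$a=4e^{\gamma_0-1/|\delta|}\,(1+O(\delta)).\tag{26}$$

**A rough comparison.** Put $r=a/\delta$. Substituting $x=ay$ in (10) shows that $t/t^-$ is analytic in $(r,\delta)$ and even in $r$. It equals $1$ when $r=0$ or $\delta=0$, so $t/t^-=1+O(\delta r^2)$.

On the left side $\operatorname{Im}(Y^-)'$ is bounded, and $|\chi-1|=O(\min(1,a^2/\psi^2))$. So $\operatorname{Im}(Y-Y^-)$ and $\partial_\theta(z-z^-)$ are $O(\sqrt a)$ in $L^2(d\theta)$. By (12) and (20), the differences $n-n^-$, $M-M^-$ and $\mathcal E-\mathcal E^-$ are $O(\sqrt a)$. They remain flat after both families are rescaled to $t=-1$, which we now do.

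**The leading term.** By (22) and the estimate of $t/t^-$,

$$\partial_\lambda(n-n^-)=r^2\Psi(r,\delta)\,\partial_\lambda n^-,\qquad\partial_\lambda n^-\sim\frac1{4\pi^2|\delta|^3},$$

where $\Psi$ is analytic and $\Psi(0,0)=1$. By (19), $\delta^2\,dr/d\lambda$ is $r$ times an analytic function of $(r,\delta)$. So all derivatives of $n-n^-$ are flat.

Integrating from $\lambda=\ell$ and using (26) gives $n-n^-\sim-a^2\partial_\lambda n^-$. We now compare the two families at equal $n$. By (24), $1/|\delta|=2\pi\sqrt n+o(1)$, so

$$\partial_n^2(\mathcal F-\mathcal F^-)=2(\lambda-\lambda^-)\sim2a^2\sim32\,e^{2\gamma_0-4\pi\sqrt n},$$

and all higher derivatives are flat. By the rough comparison, $\mathcal F-\mathcal F^-$ and its derivative $\mathcal E-\mathcal E^-$ tend to zero as $n\to\infty$. We integrate twice and use $\mathcal F(1,R)=R^4\mathcal F(R^{-2},-1)$ to get

$$\mathcal F(1,R)-\mathcal F^-(1,R)\sim\frac8{\pi^2}e^{2\gamma_0}R^2e^{-4\pi/|R|}\qquad(R\to0^-).\tag{27}$$

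All derivatives of this difference are flat. So $\mathcal F(1,\cdot)$, with $\mathcal F(1,0)=\ell$, is $C^\infty$ at $0$.

### E. Non-analyticity at $s=s_c$: the limit $R\to R_c^+$

Let $\epsilon=\lambda-\ell/2\to0^+$ and $\beta=\lambda/2-a$. By Lemma 5, $\beta^2\sim\epsilon$.

Since $\vartheta(v+\lambda/2)=e^{2u}\vartheta(v-\lambda/2)$, we have $Y'\to Ce^{2u}$ uniformly on the left side of $\Pi$ and on bounded parts of the real axis. The integrand in (10) is $O((a^2-x^2)^{-1/2})$, so $t\to-C\sinh(\ell/2)$. Hence $n\to n_c=C^2/8=t^2/R_c^2$, and $\mathcal E$ and $M$ tend to their values in Case 3.

Using $\vartheta(\lambda-x)=e^{\lambda-2x}\vartheta(x)$ in (22), we find

$$\frac{\partial n}{\partial\lambda}\Big|_t\sim\frac{C^2}8\,\frac{2\epsilon}{\beta^2-\epsilon^2}\to2n_c .$$

At fixed $t<0$, therefore, $\partial_n^2\mathcal F-\ell=2\epsilon\sim(n-n_c)/n_c$. So $\mathcal F$ is $C^2$ across $n_c$, and exceeds the formula of Case 3 by $(1+o(1))(n-n_c)^3/6n_c$. At $n=1$ this reads

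$$\mathcal F(1,R)-\Big(\frac\ell2-\frac{R^2}{4\omega}\Big)\sim\frac43\Big(1-\frac R{R_c}\Big)^3.\tag{28}$$

The derivative of the left side is $O((R-R_c)^2)$.

### F. Proof of Theorem 2 and Corollary 3

By (22), $t/\sqrt n$ has a positive $\lambda$-derivative in Cases 1 and 2. Its range is $(0,\infty)$ in Case 1, by (18). Its range is $(R_c,0)$ in Case 2, by Secs. III D and III E.

So $f(R)=\mathcal F(1,R)$ is defined and $C^2$ on $\mathbb R$, and analytic except at $0$ and $R_c$. It satisfies $f'=M$ and $f''=-\Sigma<0$. As $\lambda\to\infty$, (17) and (18) give $x_+=O(n/t)$. Hence $f'$ decreases from $+\infty$ to $0$.

**The Laplace transform.** Fix $t\ne0$. By (4) and Lemma 4, $|\ln\tau_k|=O(N)$ uniformly for $k<N$. Lemma 4, Proposition 6 and bounded convergence give

$$N^{-2}\sum_{k<N}\ln\tau_k\to-\int_0^1\mathcal E(n,t)\,dn=-f(t).$$

The last equality uses (21) and $\mathcal F(0^+,t)=0$, which holds because $\mathcal E$ and $x_+$ stay bounded as $n\to0$.

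By (4) there is $k_0=O(N)$ with $\sum_{k\ge k_0}\tau_k\le\tau_{N-1}$. Sorting the terms of (5) by the number of indices that are at least $k_0$, we get

$$\prod_{k<N}\tau_k\le Z_N(t)\le(N+1)\,2^{k_0}\prod_{k<N}\tau_k .$$

So $N^{-2}\ln Z_N(t)\to-f(t)$. For $t=0$ the same limit follows from the explicit spectrum.

The Gärtner–Ellis theorem [18] states that a finite, differentiable limit of the scaled logarithmic Laplace transform implies a large deviation principle, whose rate is the Legendre transform of that limit. Thus $S_N$ satisfies a large deviation principle at speed $N^2$ with rate

$$\Phi_\ell(s)=\max_R\,[f(R)-Rs]-\ell\qquad(s>0).\tag{29}$$

**The density.** The density $p_{N,\ell}$ is unimodal and concentrates at $\mu$, so its modes tend to $\mu$. For $s\ne\mu$, small $\varepsilon$ and large $N$, it is therefore monotone on $[s-\varepsilon,s+\varepsilon]$. Then $\varepsilon\,p_{N,\ell}(s)$ lies between the probabilities of $[s-\varepsilon,s]$ and $[s,s+\varepsilon]$. This gives $N^{-2}\ln p_{N,\ell}(s)\to-\Phi_\ell(s)$. Concavity of $\ln p_{N,\ell}$ extends the limit to $s=\mu$.

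**The formulas.** The regularity statements follow from (29). Part (a) follows from (29) and $f=\lambda+R(\bar x+M)/4$.

For (b) and (c), let $\tilde f$ be $\mathcal F^-(1,\cdot)$ or the quadratic in (28), respectively. Let $R$ and $\tilde R$ be the maximizers in (29) for $f$ and $\tilde f$, near the transition. The difference of the two transforms lies between $(f-\tilde f)(\tilde R)$ and $(f-\tilde f)(R)$. Moreover $R-\tilde R=O(|(f-\tilde f)'(\tilde R)|)$. By (27) and (28), the difference is therefore asymptotic to $(f-\tilde f)(\tilde R)$.

In (c) we have $\tilde R/R_c=s/s_c$, which gives (16). In (b), (25) gives

$$\frac1{|\tilde R|}=\frac{\Sigma_0}{s-\mu}+\frac{\gamma_1}{\pi^3\Sigma_0}+o(1),$$

and (15) follows. This proves Theorem 2. ∎

For the corollary, let $\overline\Phi$ and $\underline\Phi$ be the upper and lower limits of $-N^{-2}\ln p_{N,\infty}$. By (6),

$$\overline\Phi(\sqrt\omega\,s)-\eta\le\Phi_\ell(s)\le\underline\Phi(\sqrt c\,s)+\eta .$$

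So $\overline\Phi$ is finite. It is convex, hence continuous. As $\ell\to\infty$ we have $\omega,c\to1$ and $\eta\to0$. Replacing $s$ by $s/\sqrt c$ and taking this limit gives $\overline\Phi=\underline\Phi$. The same bounds then give $\Phi_\ell\to\Phi_\infty$. ∎

## IV. Conclusion

We have computed the large deviation function of the center of mass on a substrate of any fixed finite length, where the Wishart description no longer holds. The essential singularity found in [1] persists. For every $L$, the constant in its exponent is $4\pi/\Phi_\ell''(\mu)$.

A finite substrate also produces a second transition. Its natural interpretation is that for $s>s_c$ the whole bundle of lines has left the wall along the entire substrate. This would place it among the third order transitions caused by contact with a wall [19]. We have not proved such a statement about the conditioned paths. Corrections below order $N^2$, and the regime where $L$ shrinks with $N$, also remain open.

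## Appendix A: Proof of Lemma 4

For even entire functions $F(z)=\sum_k F_k(Nz^2)^k$ put

$$\|F\|^2=\sum_k m_k|F_k|^2,\qquad Q(F)=N^{\alpha+1/2}\int_0^\infty|F(x)|^2x^{2\alpha}e^{-N(cx^2+tx)}dx .$$

By (3), the $\tau_k$ are the min-max values of $Q(F)/\|F\|^2$. Let $\tilde q=|z|^2/\sinh\ell$. The Cauchy–Schwarz inequality gives

$$|F(z)|^2\le\mathrm{const}\,\|F\|^2e^{N\tilde q(z)}.\tag{A1}$$

For polynomials of degree $O(N)$, Cauchy's estimates and Stirling's formula give conversely

$$\|F\|^2\le N^{O(1)}\sup_{\mathbb C}|F|^2e^{-N\tilde q}.\tag{A2}$$

Put $\tilde U=U+c\operatorname{Re}z^2$ and $W(z)=\int\ln|z^2-x^2|^2\rho(x)\,dx$. The function $W$ is continuous, and $H=\tilde U-W$ is harmonic in $D$.

We use a standard fact [14]. Suppose positive measures on a fixed compact set converge weakly to a measure $m$ whose potential $\int\ln|z-w|\,dm(w)$ is continuous. Then their potentials converge locally uniformly off that set. On every compact subset of $\mathbb C$, they are at most the limiting potential plus $o(1)$.

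Let $k=\lfloor nN\rfloor$.

**Upper bound.** Choose $k$ distinct positive points $x_j\in\mathcal I$ with $N^{-1}\sum_j\delta_{x_j}\to\rho$, and let $p=\prod_j(z^2-x_j^2)$. The functions vanishing at these points form a subspace of codimension at most $k$.

If $F$ belongs to it and $\|F\|=1$, then $N^{-1}\ln|F/p|^2-H$ is subharmonic in $D$. On $\partial D$ it is at most $o(1)$, by (A1) and (O2). Hence, in $D$,

$$N^{-1}\ln|F|^2\le H+N^{-1}\ln|p|^2+o(1)\le\tilde U+o(1).$$

Outside $D$, the bound by $\tilde U+o(1)$ follows directly from (A1). By (O3), and the decay $U=-\omega x^2$ at large $x$, we get $Q(F)\le e^{-N\mathcal E+o(N)}$ uniformly in $F$. So $\tau_k\le e^{-N\mathcal E+o(N)}$.

**Lower bound.** Take a disc $|z|<r_0$ containing $\overline D$. Outside it, replace $\tilde U$ by $r_0^2[1+\ln(|z|^2/r_0^2)]/\sinh\ell$. This function is harmonic, is at most $\tilde q$, and joins $\tilde q$ in a $C^1$ way. Redefine $H=\tilde U-W$ accordingly. By (O1) and Liouville's theorem,

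$$H(z)=\mathrm{const}+\int\ln|z-w|^2\,dm(w),$$

where $m$ is a positive multiple of area measure on the disc minus $D$.

Discretize $m$ symmetrically, with total mass at most $m(\mathbb C)$. This gives even polynomials $G$ of degree $O(N)$ with $N^{-1}\ln|G|^2\le H+o(1)$ uniformly on $\mathbb C$, and $N^{-1}\ln|G|^2\to H$ uniformly on $\mathcal I$.

Consider the $(k+1)$-dimensional space of products $F=pG$, with $p$ an even polynomial of degree at most $2k$. Normalize $p$ by $\max_{\mathcal I}|p|^2e^{-NW}=1$. The function $\ln|p|^2-NW$ is subharmonic off $\pm\mathcal I$ and bounded above at infinity. So $|p|^2\le e^{NW}$ everywhere. By (O2) and (A2), $\|F\|^2\le e^{o(N)}$.

Let $x_1\in\mathcal I$ be a point where the maximum is attained. By uniform continuity of $W$, we have $|p|\le e^{o(N)}|p(x_1)|$ on the disc of radius $1/N$ about $x_1$. Cauchy's estimate then gives $|p|\ge|p(x_1)|/2$ on a subinterval of $\mathcal I$ of length $e^{-o(N)}$. By the equality in (O3), $Q(F)\ge e^{-N\mathcal E-o(N)}$, uniformly in $p$. So $\tau_k\ge e^{-N\mathcal E-o(N)}$. ∎

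## Appendix B: Proof of Lemma 5

**Existence.** The function $J$ is analytic in $(a,\lambda)$ for $0<a<\lambda/2$. At $a=|\delta|$ its integrand is positive. As $a\to0$, the two endpoints give

$$J=(1-e^\ell)\frac{\vartheta(|\delta|)}{\vartheta'(0)}\ln\frac1a+O(1)\to-\infty,$$

locally uniformly for $\lambda\in[\ell/2,\ell)$. So a root exists.

**Variations.** Consider a variation of $(\lambda,a,C)$ with $\dot t=0$. In Case 1 we keep $a=0$. In Case 2 we require $J=\dot J=0$. The lines containing the image of the top line under $Y$ are then stationary. So $w=\dot Y/Y'$ is real on the top line, as it is on the real axis.

In Case 2, near $v=\pm a$, $Y$ is a stationary constant plus $\sqrt{v\mp a}$ times a nonvanishing analytic function. So $w$ is analytic there, with values $\mp\dot a$. In Case 1 the coefficient of $\ln v$ in $Y$ is stationary, so $w$ is analytic at $v=0$.

By reflection, $w$ is meromorphic with period $i\pi$. It has at most simple poles, at $v=\delta$ modulo $\lambda\mathbb Z+i\pi\mathbb Z$. Differentiating $Y(u+\lambda)=e^\ell Y(u)$ gives $w(u+\lambda)=w(u)-\dot\lambda$. Since $\zeta(v+\lambda)=\zeta(v)+2$, the function $w+\frac12\dot\lambda\,\zeta(v-\delta)$ is elliptic with at most one simple pole. It is therefore constant. In Case 2, evaluating at $v=\pm a$ gives

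$$\dot a=\tfrac14\dot\lambda\,[\zeta(a-\delta)+\zeta(a+\delta)].\tag{B1}$$

Suppose $\partial_aJ$ vanished at a root. We could then take $\dot\lambda=0$ and $\dot a=1$, adjusting $C$ to keep $t$ fixed, and this contradicts (B1). So all roots are simple and analytic in $\lambda$, and (19) holds. Roots cannot reach $a=0$ or $a=|\delta|$, so their number is constant for $\lambda\in(\ell/2,\ell)$.

**The limit $\lambda\to\ell/2$.** Put $\epsilon=\lambda-\ell/2$ and $\beta=\lambda/2-a$. After a shift by $\lambda/2$, equation (8) becomes

$$\int_{-\beta}^\beta\frac{e^{2x}\,\vartheta(x-\epsilon)\,dx}{\sqrt{\vartheta(\beta+x)\vartheta(\beta-x)}}=0 .$$

At $\epsilon=0$ the integral is positive for $0<\beta<\lambda/2$, and roots stay away from $a=0$. So every root has $\beta\to0$ as $\epsilon\to0$.

Near the origin the integral is analytic in $(\beta^2,\epsilon)$, with linear part $\pi(\beta^2-\epsilon)$. Hence for small $\epsilon$ there is exactly one root, and $\beta^2\sim\epsilon$. Since the number of roots is constant, the root is unique for all $\lambda\in(\ell/2,\ell)$. ∎
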